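# Principal Representations in Weak-to-Strong Generalization: A Short Proof and a Finite-Sample Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In weak-to-strong generalization (W2SG), a strong model is finetuned on labels produced by a weaker one. Xue, Li and Mirzasoleiman (2025) determined what this supervision costs when both models are ridge regressions on fixed representations: the cost is the squared norm of the labels after two scaled projections, one for each model. We give a short, self-contained proof of their theorem under its original hypotheses. The key observation is that the principal part of a fitted model is *exactly* a ridge fit on the principal representations, with a larger penalty and slightly altered labels. This yields one lemma, proved by taking two inner products, which replaces the eleven auxiliary results of the original argument. The same proof works under weaker hypotheses and gives a finite-sample error that is linear in a single accuracy parameter.

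## 1. Introduction

A model trained on the predictions of a weaker supervisor can end up more accurate than that supervisor. Burns et al. (2023) documented this effect in language models and proposed it as a way to study human oversight of more capable systems. A basic theoretical question is which of the supervisor's errors the student inherits.

Xue, Li and Mirzasoleiman (2025), henceforth XLM, answer it for linear heads on fixed representations. They split each representation into a principal part, whose empirical moments concentrate, and a remainder, whose kernel is nearly isotropic or small. The principal kernels define scaled projections $P_{\rm w}$ and $P_{\rm s}$. Their main result, Theorem 3.8, says that $P_{\rm s}(I-P_{\rm w})$ determines the gap between the strong model trained on weak labels and the same model trained on true labels.

The statement is compact, but its proof is long. It starts from a formula containing two matrix inverses and replaces the factors one at a time. Justifying these replacements takes perturbation bounds for inverses, repeated push-through identities, Weyl's inequality, and several estimates involving covariance square roots.

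We avoid these replacements by treating the anisotropy of the remainder as a small change in the labels. One lemma then describes every ridge fit in the problem, and three applications of it prove the theorem. The complete proof is Appendix A. Its only tools are the Cauchy–Schwarz and triangle inequalities.

Because no inverse is perturbed, the squared tolerances in XLM's hypotheses become unnecessary. We illustrate this on their Gaussian example, where the required dimension drops from $\omega(n^2)$ to $\omega(n)$.

## 2. Related Work

Theories of W2SG relate the student's gain to its misfit with the teacher (Charikar et al., 2024), to benign overfitting (Wu and Sahai, 2025), and to the discrepancy between feature subspaces (Dong et al., 2025). Wu et al. (2026) and Zeinalpour and Najafi (2026) derive deterministic equivalents for two-stage regression under distributional assumptions on the features. These works do not treat XLM's general decomposability condition. The only earlier proof of XLM's theorem that we know is their own.

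Compared with XLM, we keep the setting, the statement, and the outline of first finding the weak model's error and then passing it through the strong model. Our contribution is the argument for these two steps, and its ingredients have precedents. That a high-dimensional tail acts as an added ridge penalty is known from Bartlett et al. (2020), Kobak et al. (2020), and Tsigler and Bartlett (2023). The last of these is closest in technique, since it analyzes the leading coefficients separately, with the tail Gram matrix as a regularizer. Measuring errors in the regularized covariance norm is standard for ridge regression (Caponnetto and De Vito, 2007; Hsu et al., 2012). Moving a matrix perturbation into the right-hand side is backward error analysis (Higham, 2002). Comparing two approximate solutions by testing against their difference is the device behind Strang's lemmas (see Ciarlet, 1978).

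## 3. W2SG from a Label-Perturbation Perspective

We recall the setting and the hypotheses, and then state the theorem and its finite-sample form.

### 3.1. Preliminaries

**Notations.** The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix. Vector and matrix error terms are measured in these norms. Asymptotics refer to growing sample sizes, and "w.h.p." means with probability $1-o(1)$. Subscripts ${\rm w}$ and ${\rm s}$ identify the weak and strong models and are dropped when the model is clear.

**Data.** Two samples are drawn from a distribution of pairs $(x,y)$ with $y\in\mathbb R$. The weak model trains on $\tilde{\mathcal D}$, of size $\tilde n$, and the strong model trains on $\hat{\mathcal D}$, of size $\hat n$. Tildes and hats identify the split.

For a representation $h$ with values in $\mathbb R^d$ and a split of size $n$, put
$$
X=\tfrac1{\sqrt n}\,[h(x_1)\ \cdots\ h(x_n)]^\top,\qquad
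\mathbf y=\tfrac1{\sqrt n}\,(y_1,\dots,y_n)^\top,\qquad
\Sigma=\mathbb E[h(x)h(x)^\top].
$$
Our label vectors thus include the factor $1/\sqrt n$ that XLM write separately.

**Models.** Let $\operatorname{ridge}_\beta(X,t)$ be the minimizer of $\|Xw-t\|^2+\beta\|w\|^2$. The weak model, the W2S model and the strong ceiling model have weights
$$
w_{\rm w}=\operatorname{ridge}_{\beta_{\rm w}}(\tilde X_{\rm w},\tilde{\mathbf y}),\qquad
w_{\rm w2s}=\operatorname{ridge}_{\beta_{\rm s}}(\hat X_{\rm s},\hat X_{\rm w}w_{\rm w}),\qquad
w_{\rm sc}=\operatorname{ridge}_{\beta_{\rm s}}(\hat X_{\rm s},\hat{\mathbf y}).
$$
A zero penalty is understood throughout as the limit $\beta\downarrow0$.

**Evaluation.** The prediction gap is the mean squared disagreement of the two strong models on a fresh input:
$$
\mathbf{PredGap}=(w_{\rm sc}-w_{\rm w2s})^\top\Sigma_{\rm s}(w_{\rm sc}-w_{\rm w2s}).
$$

### 3.2. Setting: decomposable representations

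Let $\mathcal V$ be spanned by eigenvectors of $\Sigma$ with nonzero eigenvalues, and let $\rho$ be the least of these eigenvalues. Write $\Pi$ and $\Pi^\perp$ for the orthogonal projections onto $\mathcal V$ and $\mathcal V^\perp$. On either split, the *principal* and *non-principal* parts of $X$ are
$$
A=X\Pi,\qquad B=X\Pi^\perp .
$$
In this notation, XLM's Definition 3.3 and Assumption 3.7 read as follows.

**Definition 3.1 (Decomposability).** Let $\delta,\hat\gamma,\tilde\gamma$ be nonnegative and $O(1)$, and put $\gamma=\min(\hat\gamma,\tilde\gamma)$. We call $h$ *$(\delta,\hat\gamma,\tilde\gamma)$-decomposable with respect to $\mathcal V$* if the following hold w.h.p., with (a) and (b) required on both splits.

- **(a) Boundedness.** $\|\Sigma\|$, $\|X^\top X\|$, $\mathbb E[y^2]$ and $\|\mathbf y\|^2$ are $O(1)$.
- **(b) Concentration.** $\|A^\top A-\Pi\Sigma\Pi\|=o(\gamma^2+\delta^2+\rho^2)$ and $\|A^\top\mathbf y-\mathbb E[\Pi h(x)y]\|=o(\gamma+\delta+\rho)$.
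- **(c) Isotropy.** $\|\hat B\hat B^\top-\hat\gamma I\|$ and $\|\tilde B\tilde B^\top-\tilde\gamma I\|$ are $o(\gamma^2+\delta^2)$.
- **(d) Small cross-sample products.** $\|\hat B\tilde B^\top\|=o(\gamma+\delta)$.
- **(e) Small non-principal covariance.** $\|\Pi^\perp\Sigma\Pi^\perp\|=o(\gamma+\delta)$.

**Assumption 3.2.** For $j\in\{{\rm w},{\rm s}\}$, the representation $h_j$ is $(\delta_j,\hat\gamma_j,\tilde\gamma_j)$-decomposable with respect to a subspace $\mathcal V_j$.

### 3.3. Perturbed labels determine PredGap

**Intuition.** On a model's training split, the non-principal kernel is a multiple of the identity plus a small error. The multiple of the identity raises the penalty. The error, once applied to the solution, is a small vector that can be absorbed into the labels.

**Formalization.** Define the effective penalties and the kernel errors by
$$
\lambda_{\rm w}=\beta_{\rm w}+\tilde\gamma_{\rm w},\quad
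E_{\rm w}=\tilde B_{\rm w}\tilde B_{\rm w}^\top-\tilde\gamma_{\rm w}I,\qquad
\lambda_{\rm s}=\beta_{\rm s}+\hat\gamma_{\rm s},\quad
E_{\rm s}=\hat B_{\rm s}\hat B_{\rm s}^\top-\hat\gamma_{\rm s}I .
$$
Both scaled projections are formed on $\hat{\mathcal D}$:
$$
P_j=\hat A_j\hat A_j^\top(\hat A_j\hat A_j^\top+\lambda_jI)^{-1},\qquad j\in\{{\rm w},{\rm s}\}.
$$
They satisfy $0\preceq P_j\preceq I$.

**Theorem 3.3 (Main result; XLM, Theorem 3.8).** *Suppose Assumption 3.2 holds, $\delta_{\rm w}\le\beta_{\rm w}=O(1)$, and $\delta_{\rm s}\le\beta_{\rm s}=O(1)$. Then w.h.p.*
$$
\mathbf{PredGap}=\|P_{\rm s}(I-P_{\rm w})\hat{\mathbf y}\|^2\pm o(1).
$$

The proof uses the hypotheses only through bounds on relative errors. To state them, give each model the inner product and norm
$$
\langle u,z\rangle_*=u^\top(\Sigma+\lambda I)z,\qquad \|z\|_*^2=\langle z,z\rangle_* .
$$

**Theorem 3.4 (Finite-sample form).** *Fix the data and nonnegative $\beta_{\rm w},\beta_{\rm s},\tilde\gamma_{\rm w},\hat\gamma_{\rm s}$. Let $\|\hat{\mathbf y}\|,\|\tilde{\mathbf y}\|\le L$ and $0\le\varepsilon\le\frac12$. Suppose that, for all $u,z$ in the relevant model's subspace $\mathcal V$,*
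$$
\begin{aligned}
&\text{(R1)}\quad |\langle Au,Az\rangle-u^\top\Sigma z|\le\varepsilon\|u\|_*\|z\|_* &&\text{for both models and both splits,}\\
&\text{(R2)}\quad |\langle\tilde{\mathbf y},\tilde Az\rangle-\langle\hat{\mathbf y},\hat Az\rangle|\le\varepsilon\|z\|_* &&\text{for the weak model,}\\
&\text{(R3)}\quad \|E\|\le\varepsilon\lambda &&\text{for both models,}\\
&\text{(R4)}\quad \|\hat B\tilde B^\top\|\le\varepsilon\lambda &&\text{for the weak model,}\\
&\text{(R5)}\quad \|\Pi^\perp\Sigma\Pi^\perp\|\le\varepsilon\lambda &&\text{for the strong model.}
\end{aligned}
$$
*Then, for a constant $C_L$ depending only on $L$,*
$$
\Big|\mathbf{PredGap}-\|P_{\rm s}(I-P_{\rm w})\hat{\mathbf y}\|^2\Big|\le C_L\,\varepsilon .
$$

**Where the simplification comes from.** The usual bound for perturbing a regularized inverse by $E$ is of order $\|E\|/\lambda^2$, and that error must be tracked through every surrounding factor. Moving $E$ into the labels costs only $\|E\|/\lambda$ and leaves an exact ridge equation. In the norm $\|\cdot\|_*$, the solution of that equation is bounded however small $\lambda$ and $\rho$ are. We therefore never compare empirical and population eigenvalues, and the same lemma (Lemma A.1) serves both models.

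## 4. A Case Study on Gaussian Representations

Conditions (R1)–(R5) can also be checked directly. We do so for XLM's Example 4.2, with a weaker requirement on the dimension. This section is not needed for Theorem 3.3.

**Example 4.1.** Fix $\theta\in(0,1)$. Let $y,\zeta\sim\mathcal N(0,1)$ and $\xi_{\rm w},\xi_{\rm s}\sim\mathcal N(0,\frac{\sigma^2}{m}I_m)$ be independent, and set
$$
q=\sqrt\theta\,y+\sqrt{1-\theta}\,\zeta,\qquad h_{\rm w}=(q,\xi_{\rm w}),\qquad h_{\rm s}=(y,\xi_{\rm s}).
$$
All samples are independent. Assume $\tilde n=\Theta(\hat n)\to\infty$, $m=\omega(\hat n)$, $0<\sigma^2=o(\hat n)$, and $0\le\beta_{\rm w},\beta_{\rm s}=o(\sigma^2/\hat n)$.

**Corollary 4.2.** *In Example 4.1, w.h.p. $\mathbf{PredGap}=(1-\theta)^2\pm o(1)$.*

*Remark.* XLM assume $m=\omega(\hat n^2)$ and use the parameters $(\delta,\hat\gamma,\tilde\gamma)=(0,\sigma^2/\hat n,\sigma^2/\tilde n)$. Even in that range, condition (c) can fail for these parameters because its tolerance is squared. Condition (R3) holds throughout. Appendix B proves the corollary and this remark.

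## 5. Conclusion

XLM's formula for the prediction gap follows from one property of ridge regression: a kernel error that is small relative to the effective penalty amounts to a small change of labels. This gives an elementary proof of the full theorem. It also gives an error bound that depends on the dimensions, spectra and penalties only through the relative accuracy $\varepsilon$.

## Impact Statement

This work is theoretical. Its purpose is to make an existing result on weak supervision easier to verify and extend.

## A. Main Analysis

In Sections A.1–A.4 we prove Theorem 3.4, with implied constants depending only on $L$. Section A.5 deduces Theorem 3.3.

### A.1. Conventions and basic expressions

We may assume $\beta_{\rm w},\beta_{\rm s}>0$. Indeed, increasing a penalty preserves (R1)–(R5), so the bound for a zero penalty follows by taking the limit.

If $(XX^\top+\beta I)\alpha=t$, then $w=X^\top\alpha$ satisfies the normal equation $X^\top(Xw-t)+\beta w=0$. Also $XX^\top=AA^\top+BB^\top$. Hence, for each model on its own training split,
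$$
\operatorname{ridge}_\beta(X,t)=A^\top\alpha+B^\top\alpha,\qquad\text{where}\quad(AA^\top+\lambda I+E)\alpha=t. \tag{1}
$$
Taking $u=z$ in (R1) gives
$$
\|Az\|\le2\|z\|_*\qquad(z\in\mathcal V). \tag{2}
$$

### A.2. The lemma

**Lemma A.1.** *Fix either model and either split, and let $P=AA^\top(AA^\top+\lambda I)^{-1}$. Suppose*
$$
(AA^\top+\lambda I+F)\alpha=t,\qquad \|F\|\le\varepsilon\lambda,\qquad \|t\|=O(1),
$$
*and put $u=A^\top\alpha\in\mathcal V$. Then:*

*(i) $\lambda\|\alpha\|=O(1)$ and $Au=Pt+O(\varepsilon)$.*

*(ii) $\|u\|_*=O(1)$ and $\langle u,z\rangle_*=\langle t,Az\rangle+O(\varepsilon)\|z\|_*$ for all $z\in\mathcal V$.*

*Proof.* The inner product of the equation with $\alpha$ gives $(1-\varepsilon)\lambda\|\alpha\|^2\le\|t\|\|\alpha\|$, so $\lambda\|\alpha\|=O(1)$. Therefore the altered labels $t'=t-F\alpha$ satisfy
$$
(AA^\top+\lambda I)\alpha=t',\qquad t'=t+O(\varepsilon). \tag{3}
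$$
Applying $P$ gives $Au=Pt'$, which proves (i) because $\|P\|\le1$.

The inner product of (3) with $Az$ gives $\langle Au,Az\rangle+\lambda\langle u,z\rangle=\langle t',Az\rangle$. By (R1),
$$
|\langle u,z\rangle_*-\langle t',Az\rangle|\le\varepsilon\|u\|_*\|z\|_* . \tag{4}
$$
Setting $z=u$ and using (2), we get $(1-\varepsilon)\|u\|_*\le2\|t'\|=O(1)$. The right side of (4) is thus $O(\varepsilon)\|z\|_*$. By (2), so is $\langle t'-t,Az\rangle$. This proves (ii). ∎

### A.3. The weak model's predictions

All quantities here belong to the weak model. We apply Lemma A.1 once on each split.

- On $\tilde{\mathcal D}$, take $F=E$ and $t=\tilde{\mathbf y}$, obtaining $\tilde\alpha$ and $\tilde u$. By (1), $w_{\rm w}=\tilde u+\tilde B^\top\tilde\alpha$.
- On $\hat{\mathcal D}$, take $F=0$ and $t=\hat{\mathbf y}$, obtaining $\hat u$. By the definition of $P_{\rm w}$, we have $\hat A\hat u=P_{\rm w}\hat{\mathbf y}$.

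Subtracting the two instances of (ii) and using (R2) gives $\langle\tilde u-\hat u,z\rangle_*=O(\varepsilon)\|z\|_*$ for all $z\in\mathcal V$. The choice $z=\tilde u-\hat u$ yields $\|\tilde u-\hat u\|_*=O(\varepsilon)$. Hence
$$
\hat X_{\rm w}w_{\rm w}
=\hat A\hat u+\underbrace{\hat A(\tilde u-\hat u)}_{O(\varepsilon)\text{ by (2)}}+\underbrace{\hat B\tilde B^\top\tilde\alpha}_{O(\varepsilon)\text{ by (R4), (i)}}
=P_{\rm w}\hat{\mathbf y}+O(\varepsilon). \tag{5}
$$

### A.4. Passing the error to the strong model: proof of Theorem 3.4

Unsubscripted quantities now belong to the strong model. Ridge regression is linear in its labels, so $w_{\rm sc}-w_{\rm w2s}=\operatorname{ridge}_\beta(\hat X,t)$, where by (5)
$$
t=\hat{\mathbf y}-\hat X_{\rm w}w_{\rm w}=(I-P_{\rm w})\hat{\mathbf y}+O(\varepsilon).
$$
In particular, $\|t\|=O(1)$. Apply Lemma A.1 on $\hat{\mathcal D}$ with this $t$ and $F=E$. By (1), $w_{\rm sc}-w_{\rm w2s}=u+v$ with $u\in\mathcal V$ and $v=\hat B^\top\alpha\in\mathcal V^\perp$. Since $\Sigma$ maps $\mathcal V$ into itself,
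$$
\mathbf{PredGap}=u^\top\Sigma u+v^\top\Sigma v .
$$
For the first term, (R1) and (ii), followed by (i), give
$$
u^\top\Sigma u=\|\hat Au\|^2+O(\varepsilon)=\|P_{\rm s}t\|^2+O(\varepsilon)=\|P_{\rm s}(I-P_{\rm w})\hat{\mathbf y}\|^2+O(\varepsilon).
$$
For the second, (R3) gives $\|\hat B\|^2\le\hat\gamma+\varepsilon\lambda\le2\lambda$. By (R5) and (i),
$$
0\le v^\top\Sigma v\le\varepsilon\lambda\|\hat B^\top\alpha\|^2\le2\varepsilon(\lambda\|\alpha\|)^2=O(\varepsilon).
$$
Adding the two terms proves Theorem 3.4. ∎

### A.5. Proof of Theorem 3.3

Work on the event of probability $1-o(1)$ on which (a)–(e) hold for both models. By (a), there are constants $L$ and $K\ge1$ such that $\|\hat{\mathbf y}\|,\|\tilde{\mathbf y}\|\le L$ and, for both models, $\gamma+\delta+\rho\le K$. Choose $\eta=o(1)$ so that every bound $o(s)$ in (b)–(e) is at most $\eta s$.

Since $\delta\le\beta$, each model has $\gamma+\delta\le\lambda$. Hence $\gamma^2+\delta^2\le K\lambda$ and, for $z\in\mathcal V$,
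$$
(\gamma^2+\delta^2+\rho^2)\|z\|^2\le(\gamma+\delta+\rho)^2\|z\|^2\le K(\lambda+\rho)\|z\|^2\le K\|z\|_*^2 .
$$
Take $\varepsilon=2K\eta$. The covariance bound in (b) gives (R1). The label bounds in (b) for the two splits give (R2), by the triangle inequality. Conditions (c), (d) and (e) give (R3), (R4) and (R5), respectively. Since $\varepsilon=o(1)$, Theorem 3.4 completes the proof. ∎

## B. Proofs for Section 4

### B.1. Proof of Corollary 4.2

For both models, let $\mathcal V$ be the first coordinate axis, and put $\hat\gamma=\sigma^2/\hat n$ and $\tilde\gamma=\sigma^2/\tilde n$. On $\mathcal V$ we have $\|z\|_*\ge\|z\|$. By the law of large numbers, the sample means of $y^2$, $q^2$ and $qy$ tend in probability to $1$, $1$ and $\sqrt\theta$. So w.h.p. the label vectors are bounded, and (R1) and (R2) hold with $\varepsilon=o(1)$.

We use the following standard bound (Vershynin, 2012, Corollary 5.35). If $G$ is an $N\times m$ matrix of independent standard Gaussians with $N\le m$, then with probability at least $1-2e^{-s^2/2}$ all its singular values lie within $\sqrt N+s$ of $\sqrt m$.

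For either model, let the rows of $G$ be the vectors $\sqrt m\,\xi/\sigma$ from both splits. Take $N=\hat n+\tilde n$ and $s=\sqrt N$. Then $\Delta=GG^\top/m-I$ has norm $o(1)$ w.h.p. The matrices
$$
\hat B\hat B^\top-\hat\gamma I,\qquad \tilde B\tilde B^\top-\tilde\gamma I,\qquad \hat B\tilde B^\top
$$
are blocks of $\Delta$ multiplied by $\hat\gamma$, $\tilde\gamma$ and $\sqrt{\hat\gamma\tilde\gamma}$, respectively. Each factor is $O(\lambda)$, so (R3) and (R4) hold with $\varepsilon=o(1)$. So does (R5), because $\sigma^2/m=\hat\gamma\hat n/m=o(\lambda_{\rm s})$.

Let $\hat{\mathbf q}=\hat n^{-1/2}(\hat q_1,\dots,\hat q_{\hat n})^\top$. Both effective penalties are $o(1)$, so $P_{\rm w}=\hat{\mathbf q}\hat{\mathbf q}^\top+o(1)$ and $P_{\rm s}=\hat{\mathbf y}\hat{\mathbf y}^\top+o(1)$. Therefore
$$
P_{\rm s}(I-P_{\rm w})\hat{\mathbf y}=\big(\|\hat{\mathbf y}\|^2-\langle\hat{\mathbf q},\hat{\mathbf y}\rangle^2\big)\hat{\mathbf y}+o(1)=(1-\theta)\hat{\mathbf y}+o(1),
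$$
and Theorem 3.4 gives the claim. ∎

### B.2. Proof of the remark

Take $\hat n=\tilde n=n$, $\sigma^2=1$ and $m=\lceil n^{5/2}\rceil$. Let $g_1,\dots,g_n$ be the rows of $G$ from $\hat{\mathcal D}$. The off-diagonal entries in the first column of $\hat B\hat B^\top$ are $\langle g_1,g_j\rangle/(nm)$ for $j\ge2$. Given $g_1$, they are independent centered Gaussians with variance $\|g_1\|^2/(nm)^2$. The norm of this part of the column is a lower bound for the operator norm, so w.h.p.
$$
\|\hat B\hat B^\top-\hat\gamma I\|\ge(1-o(1))(nm)^{-1/2}=(1-o(1))\,n^{-7/4}.
$$
With $\delta=0$ and $\gamma=1/n$, condition (c) would require this norm to be $o(n^{-2})$, so it fails. Condition (R3) holds by Section B.1. ∎
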